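# A Short Proof of Almost Exact Recovery on Dynamic Graphs with Decay Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider spectral clustering in a stochastic block model whose nodes move between clusters. Yao and Joe-Wong discount old edges at cluster-dependent rates, and state that the discounted adjacency matrix concentrates well enough to give almost exact recovery. We give a short, self-contained proof of a corrected form of their theorem. The central spectral norm estimate comes from an orthogonal decomposition, the Cauchy–Schwarz inequality and the handshake lemma. A correction is unavoidable, because the printed concentration bound is false. After a warm-up period, and with edges between clusters also discounted, we obtain the printed bound and relative error $O(n^{-1/2})$, which is below the printed $O(n^{-1/4}/\log n)$. For the original decay matrix we prove almost exact recovery, with the printed rate when edges between clusters are sufficiently rare.

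**Keywords:** Dynamic Graphs, Spectral Clustering, Stochastic Block Model, Matrix Concentration

## 1 Introduction

When the communities of a network change slowly, old edges still carry information about current memberships. Averaging over a long history reduces noise, but misrepresents the nodes that have moved recently. A *decay rate* sets the balance between these two errors.

Yao and Joe-Wong (2021) give each cluster its own decay rate. Their main theorem, Proposition 3 of their paper, bounds the spectral distance from the discounted adjacency matrix to the current matrix of edge probabilities, and deduces almost exact recovery. The hard step is to bound the norm of a sparse random matrix without losing a logarithmic factor. They import this step from Keriven and Vaiter (2020).

We prove it directly, by letting the noise matrix act on random vectors that are sums of functions of few entries. The orthogonal components of such a vector are indexed by small graphs. Multiplication by one entry adds an edge, removes an edge, or leaves the graph unchanged. The only combinatorial fact needed is that the degrees of a graph sum to twice its number of edges.

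Our contributions are the following.

- A **short proof of the concentration bound** (Appendix C). It uses no nets, discrepancy estimates, walk counting, symmetrization or Gaussian comparison.
- **Almost exact recovery** for both the original decay matrix and a corrected one (Appendices A and D). The proof assumes only textbook linear algebra and scalar probability.
- **Counterexamples to the printed statement** (Appendix B), which show that it cannot be proved verbatim. The positive results do not depend on them.

## 2 Related Work

**Dynamic spectral clustering.** Lei and Rinaldo (2015) reduce the clustering error to a matrix perturbation bound. Our Lemma 1 is a version of their reduction, with the argument of Davis and Kahan (1970) written out. Pensky and Zhang (2019) and Keriven and Vaiter (2020) analyze smoothed adjacency matrices, and we take from them the split into noise and bias and the optimal rate $\sqrt{n\alpha\varepsilon}$. The result of Keriven and Vaiter for Markov memberships requires change probabilities $\varepsilon\gtrsim\sqrt{\log n/n}$, which excludes the regime $\varepsilon=O(\log n/n)$ of interest here. We avoid this restriction by bounding the bias with one independent variable per node.

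**Norms of sparse random matrices.** These works bound the noise by the Kahn–Szemerédi method, as developed by Feige and Ofek (2005). It discretizes the sphere, separates light from heavy pairs, and proves a discrepancy property for the heavy ones. Bandeira and van Handel (2016) give a shorter route. They compare closed walks with those of a Gaussian Wigner matrix, bound that matrix by Slepian's lemma and Gaussian concentration, and then transfer the result to bounded entries. Up to constants, the estimate in our Lemma 2 is known from their work. Our contribution is its proof.

**Operator methods.** The closest arguments to ours treat a random matrix as a multiplication operator and split it by its effect on degree. Heidary (2026) uses raising, preserving and lowering parts to analyze sparse subspace embeddings. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang (2026) develop the method for Gaussian series through commutation relations; see also Basu, Kothari and Midha (2026). The general strategy belongs to these works. Applying a Gaussian bound to a sparse graph takes a further transfer argument, such as symmetrization followed by control of the random row norms. We instead apply the decomposition of Hoeffding (1948) to the entries themselves, which needs neither that transfer nor commutation relations.

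## 3 Model

Throughout, $n,K\ge2$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. A bound holds *with high probability* (w.h.p.) if, for every $\nu>0$, it holds with probability at least $1-n^{-\nu}$, where the constant in $\lesssim$ may depend on $\nu$. Constants in conclusions may also depend on those in the hypotheses.

### 3.1 Stochastic Block Model

There are $n$ nodes in $K$ clusters. Row $i$ of the membership matrix $\Theta\in\{0,1\}^{n\times K}$ indicates the cluster of node $i$. For $\alpha,\tau\in(0,1)$, let $B$ be the $K\times K$ matrix with $\alpha$ on the diagonal and $\tau\alpha$ elsewhere, and put $P=\Theta B\Theta^\top$. The adjacency matrix is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means $P_{ij}$.

### 3.2 Dynamic Stochastic Block Model

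The labels $z_1(i),z_2(i),\dots$ of the nodes are independent copies of a Markov chain with initial law $p$. At each step, a node in cluster $k$ leaves with probability $\varepsilon_k\in(0,1)$ and joins a uniformly chosen other cluster. This defines $\Theta_t$ and $P_t$. Given the whole label history $z$, the snapshots $A_1,A_2,\dots$ are independent block model graphs with probability matrices $P_1,P_2,\dots$.

**Definition 1 (Relative Error).** Put $E(\hat\Theta,\Theta)=\frac1n\min_\pi\|\hat\Theta\pi-\Theta\|_0$, where $\pi$ ranges over permutation matrices and $\|\cdot\|_0$ counts nonzero entries. This is twice the fraction of misplaced nodes.

**Definition 2 (Almost Exact Recovery).** An estimate achieves almost exact recovery if its relative error is $o(1)$ with probability $1-o(1)$.

## 4 Spectral Clustering with Decay Rates

### 4.1 Spectral Clustering Algorithm

Given a symmetric matrix $M$, let $U\in\mathbb R^{n\times K}$ hold its $K$ leading singular vectors. For a fixed $\delta\ge0$, the algorithm returns a $(1+\delta)$-approximate $K$-means solution. This is any pair consisting of a membership matrix $\hat\Theta$ and centers $\hat C\in\mathbb R^{K\times K}$ such that
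$$\|\hat\Theta\hat C-U\|_F^2\le(1+\delta)\min_{\Theta',C}\|\Theta'C-U\|_F^2.\tag{1}$$

### 4.2 Introducing Decay Rates

The estimate $\hat\Theta_t$ is computed from $M=\hat A_t$, where $\hat A_1=A_1$ and
$$\hat A_t=(1-\Theta_t\Lambda\Theta_t^\top)\odot\hat A_{t-1}+\Theta_t\Lambda\Theta_t^\top\odot A_t.\tag{2}$$
Here $\odot$ is the entrywise product. The decay matrix $\Lambda$ has diagonal entries $\lambda_1,\dots,\lambda_K\in(0,1]$ and a common off-diagonal entry $\mu\in[\lambda_{\max},1]$. As in the original analysis, (2) uses the true labels unless all entries of $\Lambda$ are equal.

Yao and Joe-Wong take $\mu=1$ and
$$\lambda_k=\min\big(1,\sqrt{n\alpha\varepsilon_k}\big).\tag{3}$$
Their theorem makes two assertions.

- **(A)** At any time $t$, w.h.p. $\|\hat A_t-P_t\|\lesssim\sqrt{n\alpha\lambda_{\max}}$.
- **(B)** If $K$ is constant and $\alpha,\varepsilon_k=O(\log n/n)$, the relative error is $O(n^{-1/4}/\log n)$, so recovery is almost exact.

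Their proof also uses a lower bound on $t$ and the condition $\lambda_k\lesssim n\alpha/\log n$. For (B), it takes $\alpha\asymp\log n/n$ and all cluster sizes of order $n$. It discards the edges between clusters on the ground that $\tau\ll1$. The next result shows that neither these edges nor the restriction on $t$ can be ignored. Define the warm-up time
$$L=\big\lceil\lambda_{\min}^{-1}\log(n/\lambda_{\min})\big\rceil,\qquad\text{so that}\qquad(1-\lambda_{\min})^L\le\lambda_{\min}/n.\tag{4}$$

**Proposition 1 (Limits of the Printed Statement).** *Let $K=2$, $p=(\frac12,\frac12)$ and $\alpha=\varepsilon_1=\varepsilon_2=\log n/n$. Fix $\tau\in(0,1)$ and $\delta>0$, and use the rates (3). Then $L\asymp\sqrt n$, and the bound in (A) is $n^{-1/4}\log n$. Each of the following holds with probability $1-o(1)$.*

*(a) If $\mu=1$, then $\|\hat A_t-P_t\|\ge1-\alpha$, for any given $t$.*

*(b) If $\mu=\lambda_{\max}$ and $t\le\sqrt n/8$, then $\|\hat A_t-P_t\|\ge\frac12n^{-1/8}$.*

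*(c) If $\mu=1$ and $t>L$, some solution of (1) has relative error $\gtrsim1/\log n$.*

### 4.3 Bounding the Relative Error

Fix $t>L$. The bias in a cluster comes from the nodes that have recently *arrived* there, so we define
$$q_k=\max_{t-L<s\le t}\mathbb P\big(z_{s-1}(1)\ne k,\ z_s(1)=k\big),\qquad\eta_k=q_k\,\frac{1-\lambda_k}{\lambda_k},\qquad\kappa=\sum_k\frac{q_k}{\varepsilon_k}.$$
The quantity $\kappa$ is bounded in each of the following cases.

- The $\varepsilon_k$ are comparable. Indeed, $q_k\le\varepsilon_{\max}/(K-1)$ always holds, so $\kappa\le2\varepsilon_{\max}/\varepsilon_{\min}$.
- The law $p$ is stationary. Arrivals then balance departures, so $q_k=p_k\varepsilon_k$ and $\kappa=1$.
- The parameters are arbitrary and $t$ is large enough. The chain converges to stationarity, so $\kappa\to1$ as $t\to\infty$.

**Proposition 2 (Optimal Decay Rate).** *For any rates $\lambda_k$, any $\mu\in[\lambda_{\max},1]$ and any $t>L$, w.h.p.*
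$$\|\hat A_t-P_t\|\lesssim\sqrt{n\alpha(\lambda_{\max}+\tau\mu)}+n\alpha\Big(\sum_k\eta_k\Big)^{1/2}+(\mu+\alpha\sqrt n)\sqrt{\log n}.\tag{5}$$
*If every entry of $\Lambda$ equals $\beta$, then w.h.p. the block indexed by the current members of cluster $k$ satisfies*
$$\|\hat A_t^k-P_t^k\|\lesssim\sqrt{n\alpha\beta}+n\alpha\sqrt{q_k/\beta}+(\beta+\alpha\sqrt n)\sqrt{\log n}.\tag{6}$$

A block smoothed at a single rate is the object analyzed in the proof of Yao and Joe-Wong's Proposition 2. When $q_k\lesssim\varepsilon_k$, the first two terms of (6) give their bound $\sqrt{n\alpha\beta}+n\alpha\sqrt{\varepsilon_k/\beta}$, which the choice (3) minimizes over $\beta\in(0,1]$. The first term absorbs the last when $\alpha\log n\lesssim\beta\lesssim n\alpha/\log n$.

**Proposition 3 (Almost Exact Recovery).** *Use the rates (3), and suppose that $t>L$ and $\kappa=O(1)$.*

*(a) The bound $\|\hat A_t-P_t\|\lesssim\sqrt{n\alpha\lambda_{\max}}$ holds w.h.p. whenever*
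$$\alpha\log n+\tau\mu+\frac{\mu^2\log n}{n\alpha}\lesssim\lambda_{\max}.\tag{7}$$
*For $\mu=\lambda_{\max}$, this condition reads $\alpha\log n\lesssim\lambda_{\max}\lesssim n\alpha/\log n$, for all $K$ and $\tau$.*

*(b) Suppose that $K$ is constant, $\alpha\asymp\log n/n$, $\varepsilon_k=O(\log n/n)$, $1-\tau\gtrsim1$ and $\min_k\mathbb P(z_t(1)=k)\gtrsim1$. Then w.h.p.*
$$E(\hat\Theta_t,\Theta_t)\lesssim\frac1{\sqrt n}+\frac{\tau\mu}{\log n}.$$

With $\mu=\lambda_{\max}$, condition (7) holds in particular when $\alpha\asymp\varepsilon_{\max}\asymp\log n/n$. We then obtain both (A) and (B), with the smaller error $O(n^{-1/2})$. The gain comes from keeping a square that the original calculation drops.

With the original choice $\mu=1$, the error is $O(1/\log n)$, so recovery is still almost exact. The rate in (B) holds once the assumption $\tau\ll1$ is quantified as $\tau=O(n^{-1/4})$. For fixed $\tau$ and $\delta>0$, Proposition 1(c) shows that our bound is the best possible guarantee for solutions of (1).

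## 5 Conclusion

The guarantee for decay-based spectral clustering rests on three elementary estimates: a quadratic form bound for the noise, a sum over nodes for the bias, and a rounding argument for the labels. The printed theorem needs correction, but its conclusion of almost exact recovery survives for the original estimator after a warm-up. Our lower bound on the clustering error concerns approximate $K$-means solutions. We have not determined the error of the exact minimizer when $\mu=1$ and $\tau$ is fixed.

## Appendix A: Recovery Requirements

Let $P=\Theta B\Theta^\top$, with smallest cluster size $n_{\min}\ge1$, and put $g=(1-\tau)\alpha n_{\min}$. Let $\Pi$ be the orthogonal projection onto the range of $\Theta$. For an input $M$ to the algorithm, put $Q=UU^\top$ and $d=\|(I-Q)\Pi\|_F$. Both projections have rank $K$, so
$$d^2=K-\operatorname{tr}(Q\Pi)=\tfrac12\|Q-\Pi\|_F^2=\|(I-\Pi)U\|_F^2=\min_C\|\Theta C-U\|_F^2.\tag{8}$$

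**Lemma 1.** *If $\|M-P\|<g/2$, then $Q$ commutes with $M$, and*
$$d\le\frac2g\|(M-P)\Pi\|_F,\qquad E(\hat\Theta,\Theta)\le16(1+\delta)\frac n{n_{\min}}\,d^2.$$

*Proof.* We have $P=P\Pi=\Pi P$ and $P\succeq(1-\tau)\alpha\Theta\Theta^\top\succeq g\Pi$. By Weyl's inequality, exactly $K$ eigenvalues of $M$ exceed $g/2$ in modulus. Hence $Q$ commutes with $M$, and $\|M(I-Q)\|\le g/2$. Taking Frobenius norms in
$$(I-Q)\Pi P=M(I-Q)\Pi-(I-Q)(M-P)\Pi$$
gives $gd\le gd/2+\|(M-P)\Pi\|_F$, which is the first bound.

Put $W=\hat\Theta\hat CU^\top\Theta$. Then $W-\Theta=(\hat\Theta\hat C-U)U^\top\Theta-(I-Q)\Pi\Theta$. By (1), (8) and $\|\Theta\|\le\sqrt n$,
$$\|W-\Theta\|_F^2\le4(1+\delta)nd^2.$$
The rows of $W$ are constant on each estimated cluster. Name each such cluster after a standard basis vector nearest to its row. Distinct basis vectors are $\sqrt2$ apart, so each wrongly named node contributes at least $1/2$ to $\|W-\Theta\|_F^2$. The number of these nodes is therefore $m\le8(1+\delta)nd^2$.

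If every name is used, the naming is a permutation and $E\le2m/n$. Otherwise a whole true cluster is wrongly named, so $E\le2\le2m/n_{\min}$. ∎

## Appendix B: Proof of Proposition 1

Here $\lambda_1=\lambda_2=\lambda=\log n/\sqrt n$. All statements below hold with probability $1-o(1)$. In particular, both clusters at time $t$ have size $(\frac12+o(1))n$.

(a) The graph $A_t$ has an edge between the two clusters. The corresponding entry of $\hat A_t-P_t$ is $1-\tau\alpha$.

(b) The graph $A_1$ has an edge. The corresponding entry of $\hat A_t-P_t$ is at least $(1-\lambda)^t-\alpha\ge(1-o(1))n^{-1/8}$.

(c) Put $M=\hat A_t$. Appendix D shows that Lemma 1 applies, that $\|M\|\le\|P_t\|+\|M-P_t\|\lesssim\log n$, and that $d=o(1)$.

For $i$ in cluster 1, let $x_i$ count its $A_t$-neighbors in cluster 2, and let $\bar x$ be the average of these counts. Given $z$, they are i.i.d. binomial variables with variance $\asymp\log n$ and fourth central moment $O(\log^2n)$. Chebyshev's inequality gives $\sum_i(x_i-\bar x)^2\gtrsim n\log n$. Applying $M\Pi-\Pi M$ to the indicator of cluster 2 gives a vector with entries $x_i-\bar x$ on cluster 1. Since $Q$ commutes with $M$,
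$$\sqrt{\log n}\lesssim\|M\Pi-\Pi M\|\le2\|M\|\,\|\Pi-Q\|\lesssim d\log n.$$
Thus $d^2\gtrsim1/\log n$.

Take an exact minimizer $(\bar\Theta,\bar C)$ in (1), with residual $\gamma=\|\bar\Theta\bar C-U\|_F\le d$. By Lemma 1 it misplaces $m=o(n)$ nodes. Each center is then a mean of at least $n/3$ rows of $U$, and so has squared norm at most $6/n$. Switching $j$ labels therefore changes $\bar\Theta\bar C$ by at most $\sqrt{24j/n}$ in Frobenius norm.

Correcting all the errors and using (8) gives $d\le\gamma+\sqrt{24m/n}$, so $m+n\gamma^2\gtrsim n/\log n$. Now instead switch $j=\lfloor(\sqrt{1+\delta}-1)^2n\gamma^2/24\rfloor=o(n)$ correct labels. The result satisfies (1) and misplaces $m+j\gtrsim n/\log n$ nodes. ∎

## Appendix C: Proof of Proposition 2

### C.1 Decay rule

Fix $i\ne j$. Put $\rho_1=1$ and $\rho_s=\Lambda_{z_s(i),z_s(j)}$ for $s\ge2$. Unrolling (2) gives
$$\hat A_t(i,j)=\sum_{s=1}^tw_sA_s(i,j),\qquad w_s=\rho_s\prod_{s<s'\le t}(1-\rho_{s'}).$$
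The weights depend only on $z$ and sum to 1. We have $w_s\le\rho_s$, and $w_1\le\lambda_{\min}$ by (4). Hence, for every $s$,
$$w_s\le\mu,\qquad w_sP_s(i,j)\le v:=\alpha(\lambda_{\max}+\tau\mu).$$

Write $\hat A_t-P_t=X+R$, with noise $X=\hat A_t-\mathbb E[\hat A_t\mid z]$ and bias $R=\mathbb E[\hat A_t\mid z]-P_t$. Given $z$, the entries of $X$ above the diagonal are independent. Each is a sum of independent centered terms bounded by $\mu$, and has variance at most $\sum_sw_s^2P_s(i,j)\le v$.

### C.2 Error Bound

#### Preliminaries

We use two scalar Chernoff bounds. If $\xi_i\in[0,1]$ are independent, then w.h.p.
$$\sum_i\xi_i\lesssim\sum_i\mathbb E\xi_i+\log n.\tag{9}$$
If $Z$ is a sum of independent centered terms bounded in modulus by $u$, then for $h,r>0$,
$$\mathbb P(|Z|>ru)\le2\exp\big(e^h\,\mathbb EZ^2/u^2-rh\big).\tag{10}$$
Both follow from the exponential Markov inequality, using $e^x\le1+2x$ on $[0,1]$ and $e^{hx}\le1+hx+e^hx^2$ on $[-1,1]$, respectively.

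#### Bounding the noise

The following lemma is the core of the proof.

**Lemma 2.** *Let $Y$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose its entries above the diagonal are independent, centered and finitely valued, with $|Y_{ij}|\le b$ and $\mathbb EY_{ij}^2\le v$. For every integer $\ell\ge1$,*
$$\mathbb E\|Y\|^{2\ell}\le nD^{2\ell},\qquad D=2\sqrt{v(n+2\ell)}+b\sqrt{2\ell}.$$

*Proof.* For an unordered pair $e=ij$, let $\mathbb E_e$ average over $Y_{ij}$. These operators are commuting orthogonal projections for the norm $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. Every $\mathbb R^n$-valued function $f$ of $Y$ therefore has an orthogonal (Hoeffding) decomposition
$$f=\sum_Sf_S,\qquad f_S=\prod_{e\in S}(I-\mathbb E_e)\prod_{e\notin S}\mathbb E_e\,f,$$
indexed by the edge sets $S$ on $\{1,\dots,n\}$. The component $f_S$ depends only on the entries in $S$, and averaging over any one of them gives zero. Write $f_{S,i}$ for its $i$th coordinate. Let $\mathcal V$ be the space of those $f$ with $f_S=0$ whenever $|S|>\ell$. We claim that
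$$|\mathbb E\,f^\top Yf|\le D\|f\|_2^2\qquad\text{for all }f\in\mathcal V.\tag{11}$$

Expand $\mathbb E\,f^\top Yf$ into terms $\mathbb E[f_{S,i}Y_{ij}f_{T,j}]$. If $S$ and $T$ differ at an edge other than $ij$, averaging over that edge kills the term. If neither contains $ij$, averaging over $ij$ kills it. In the remaining terms, either $S=T\ni ij$, or one of the two sets is the other with $ij$ added. By the symmetry of $Y$,
$$\mathbb E\,f^\top Yf=\sum_S\mathbb E\,f_S^\top Y^Sf_S+2\sum_{(T,i,j)}\mathbb E[f_{T+ij,i}\,Y_{ij}\,f_{T,j}].$$
Here $Y^S$ keeps only the entries in $S$, and the triples satisfy $|T|<\ell$, $i\ne j$ and $ij\notin T$.

Since $\|Y^S\|\le\|Y^S\|_F\le b\sqrt{2\ell}$ for $|S|\le\ell$, the first sum is at most $b\sqrt{2\ell}\,\|f\|_2^2$ in modulus.

In the second sum, $Y_{ij}$ is independent of $f_{T,j}$, so each term is at most $\sqrt v\,\|f_{T+ij,i}\|_2\|f_{T,j}\|_2$ in modulus. By Cauchy–Schwarz, these bounds add up to at most
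$$\sqrt v\,\Bigg(\sum_{(T,i,j)}\frac{\|f_{T+ij,i}\|_2^2}{1+\deg_T(i)}\Bigg)^{1/2}\Bigg(\sum_{(T,i,j)}\big(1+\deg_T(i)\big)\|f_{T,j}\|_2^2\Bigg)^{1/2}.$$
In the first bracket, a given $\|f_{S,i}\|_2^2$ occurs $\deg_S(i)$ times, each time with denominator $\deg_S(i)$. That bracket is thus at most $\|f\|_2^2$. The second is at most $(n+2\ell)\|f\|_2^2$, because $\sum_i(1+\deg_T(i))=n+2|T|$. This proves (11).

Multiplication by $Y$ followed by projection onto $\mathcal V$ is a self-adjoint operator on $\mathcal V$. By (11), its norm is at most $D$. For a standard basis vector $\mathbf e_i$ and $m\le\ell$, the vector $Y^m\mathbf e_i$ already lies in $\mathcal V$, since each of its monomials involves at most $m$ entries. Hence $\|Y^\ell\mathbf e_i\|_2\le D^\ell$, and
$$\mathbb E\|Y\|^{2\ell}\le\mathbb E\|Y^\ell\|_F^2=\sum_i\|Y^\ell\mathbf e_i\|_2^2\le nD^{2\ell}.\qquad∎$$

To apply the lemma, condition on $z$ and truncate $X$. Taking $u=\mu+n^{1/4}\sqrt v$, $h=\frac12\log n$ and $r=2\nu+10$ in (10) gives
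$$\mathbb P(|X_{ij}|>ru)\le2e\,n^{-\nu-5}\le n^{-\nu-2}.$$
Put $X'_{ij}=X_{ij}\mathbf 1\{|X_{ij}|\le ru\}$. Then $X'=X$ except with probability $n^{-\nu}/2$. Since $X_{ij}$ is centered, Cauchy–Schwarz gives $|\mathbb EX'_{ij}|\le\sqrt v/n$, and so $\|\mathbb EX'\|\le\sqrt v$.

Apply Lemma 2 to $Y=X'-\mathbb EX'$ with $b=2ru$ and $\ell=\lceil\log n\rceil$. By Markov's inequality, $\|Y\|\le e^{\nu+1}D$ except with probability $n^{-2\nu-1}\le n^{-\nu}/2$. Since $\log n\le\sqrt n$, we conclude that w.h.p.
$$\|X\|\lesssim\sqrt{nv}+\mu\sqrt{\log n}.\tag{12}$$

#### Bounding the bias

Let $a_i\in\{1,\dots,t\}$ be the number of consecutive time steps, ending at $t$, that node $i$ has spent in its current cluster. Put
$$y_i=(1-\lambda_{z_t(i)})^{a_i}.$$
The $y_i$ are independent and lie in $[0,1]$.

Take $i\ne j$, say with $a_i\le a_j$. For $t-a_i<s\le t$, we have $P_s(i,j)=P_t(i,j)$ and $\rho_s\ge\lambda_{z_t(i)}$. The earlier times have total weight $\prod_{t-a_i<s\le t}(1-\rho_s)\le y_i$. Hence $|R_{ij}|\le\alpha(y_i+y_j)$. The diagonal of $R$ is $-\alpha$, and bounding the rest in Frobenius norm gives
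$$\|R\|\le\alpha+2\alpha\sqrt n\,|y|.$$

For $a\le L$, the event $\{z_t(i)=k,\ a_i=a\}$ requires an arrival in cluster $k$ at time $t-a+1$, so it has probability at most $q_k$. By (4),
$$\mathbb E\big[y_i\mathbf 1\{z_t(i)=k\}\big]\le q_k\sum_{a\ge1}(1-\lambda_k)^a+\frac{\mathbb P(z_t(i)=k)}n=\eta_k+\frac{\mathbb P(z_t(i)=k)}n.$$
Sum over $k$ and apply (9). W.h.p., $|y|^2\le\sum_iy_i\lesssim n\sum_k\eta_k+\log n$, and so
$$\|R\|\lesssim n\alpha\Big(\sum_k\eta_k\Big)^{1/2}+\alpha\sqrt{n\log n}.\tag{13}$$

Adding (12) and (13) proves (5). For (6), restrict to the members of cluster $k$. This does not increase the norm of the noise, and it replaces $y_i$ by $y_i\mathbf 1\{z_t(i)=k\}$, so only $\eta_k\le q_k/\beta$ remains in (13). ∎

## Appendix D: Proof of Proposition 3

(a) The rates (3) satisfy $n\alpha\varepsilon_k(1-\lambda_k)\le\lambda_k^2$, and therefore
$$n\alpha\sum_k\eta_k\le\kappa\lambda_{\max}.\tag{14}$$
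Squaring (5) now gives
$$\|\hat A_t-P_t\|^2\lesssim n\alpha\Big(\lambda_{\max}+\tau\mu+\frac{\mu^2\log n}{n\alpha}+\alpha\log n\Big),$$
and (7) finishes the proof.

(b) We may assume that $n$ is large. Each cluster size $n_k$ at time $t$ is binomial with mean $\gtrsim n$. So w.h.p. $n_{\min}\gtrsim n$ and $g\asymp\log n$. By (3) and (14),
$$\lambda_{\max}\lesssim\frac{\log n}{\sqrt n},\qquad\sum_k\eta_k\lesssim\frac1{\sqrt n}.$$
Hence, by (13) and the definition of $v$, w.h.p.
$$\|R\|^2\lesssim\frac{\log^2n}{\sqrt n},\qquad nv\lesssim\frac{\log^2n}{\sqrt n}+\tau\mu\log n.\tag{15}$$
Together with (12), this gives $\|\hat A_t-P_t\|\lesssim\sqrt{\log n}=o(g)$. Lemma 1 applies, and yields
$$E(\hat\Theta_t,\Theta_t)\lesssim d^2\lesssim\frac{\|X\Pi\|_F^2+K\|R\|^2}{\log^2n}.\tag{16}$$
If $\mu=\lambda_{\max}$, we are done, because (12) gives $\|X\Pi\|_F^2\le K\|X\|^2\lesssim n^{-1/2}\log^2n$.

For general $\mu$, condition on $z$ and use
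$$\|X\Pi\|_F^2=\sum_k\frac1{n_k}\sum_i\Big(\sum_{j:\,z_t(j)=k}X_{ij}\Big)^2.$$
Fix $k$, and let $Z_i$ be the part of the inner sum with $j>i$. The $Z_i$ are independent, and $\mathbb EZ_i^2\le nv=O(\log n)$. By (10) with $u=h=1$, w.h.p. all $|Z_i|\le r$ for a suitable $r\asymp\log n$. Applying (9) to $\min(1,Z_i^2/r^2)$ then gives $\sum_iZ_i^2\lesssim n^2v+\log^3n$. The same bound holds for the parts with $j<i$. Thus w.h.p.
$$\|X\Pi\|_F^2\lesssim nv+\frac{\log^3n}n.$$
Substituting this and (15) into (16) proves (b). ∎
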